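\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\I{{\bf I}}
\def\cE{\mathcal{E}}
\def\cP{\mathcal{P}}
\def\cA{\mathcal{A}}
\def\ue{\underline{\eta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf The Best Weighted Average of Stochastic Gradient Descent:\\
Second-Order Minimax Rates and an Exact Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean squared error (MSE) of averaged stochastic gradient descent (SGD) is $\tr(V)/n$ to first order, where $V$ is the sandwich covariance matrix. The step sizes and averaging weights determine the next term. For a known horizon $n$, we minimize this term over all deterministic step sizes and all real weights. On strongly convex problems whose Hessians have H\"older smoothness $\nu>0$, the minimax excess MSE is of exact order $n^{-1-\gamma}$, where $\gamma=2\nu/\max\{\nu+4,3\nu+1\}$. For $\nu>4/3$, a single run of plain SGD therefore improves on the $n^{-3/2}$ remainder of ROOT-SGD and of Richardson--Romberg extrapolation. Doing so requires negative weights and step sizes that increase during the run. No scheme is optimal for two different values of $\nu$. For multivariate linear regression we find the optimal excess MSE, which is of order $n^{-5/3}$, with its exact constant. It is attained by a rescaling of the adaptive weights of Wei, Zhu and Wu, and the reciprocals of the optimal step sizes must follow a cycloid.
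\end{abstract}

\section{Introduction}

A user of stochastic gradient descent (SGD) chooses two sequences of numbers: the step sizes, and the weights with which the iterates are averaged. To first order the best choice is known. Slowly decaying steps and uniform weights give the efficient covariance matrix $V/n$ \citep{ruppert,polyak}. Many other choices have the same limit, however, and the limit is approached slowly. Schemes that forget the starting point faster, such as suffix averaging \citep{rakhlin} and polynomial-decay averaging \citep{shamir}, lose efficiency.

\citet{wzw} proved a central limit theorem for general weights and asked which weights minimize the mean squared error (MSE) at a given sample size. They solved the problem for the one-dimensional linear model. The solution led them to an efficient \emph{adaptive weighted average}, which does well in simulations on other models. They also pointed to the difficulty of finding one scheme that is optimal for all objectives. This leaves three questions. How small can the MSE of a weighted average be? Which scheme attains it? Is there a scheme that is optimal throughout?

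We answer these questions to second order, and we optimize the step sizes together with the weights. Call the difference between the MSE and $\tr(V)/n$ the \emph{excess MSE}. Our first result is that, over strongly convex problems with Hessians of H\"older smoothness $\nu$, the minimax excess MSE is of order
\begin{equation}\label{eq:gamma}
n^{-1-\gamma(\nu)},\qquad \gamma(\nu)=\frac{2\nu}{\max\{\nu+4,\ 3\nu+1\}}.
\end{equation}
The lower bound allows arbitrary nonnegative step sizes and arbitrary real weights. The upper bound is attained by an explicit scheme that depends only on $n$ and $\nu$. We also show that a scheme which is optimal for one smoothness loses a power of $n$ at every lower smoothness. Our second result concerns a single linear regression problem in several dimensions. There the optimal excess MSE is asymptotic to an explicit constant times $n^{-5/3}$. We identify the optimal schedule and show that, on this schedule, the adaptive weighted average with one rescaled parameter is asymptotically the best of all weighted averages.

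Both lower bounds come from one observation. Scalar weights can be fitted exactly to one curvature, but not to two. Comparing two curvatures eliminates the weights and leaves a constraint on the step sizes alone: a relative excess of $\varepsilon$ forces most steps to be at least of order $1/(n\sqrt\varepsilon)$. The iterates must then stay some distance from the minimizer, where nonlinearity and multiplicative noise affect them.

\noindent{\textbf{Related Works.}} Non-asymptotic bounds with the efficient leading term go back to \citet{moulines}. \citet{gadat} bound the excess MSE of the uniform average by $O(n^{-5/4})$. \citet{rootsgd} reach $n^{-3/2}$, up to logarithms, with ROOT-SGD, which changes the recursion. \citet{sheshukova} combine two coupled runs by Richardson--Romberg extrapolation. With a known horizon and four bounded derivatives, they obtain a root-MSE remainder of order $n^{-3/4}$, that is, a squared remainder of order $n^{-3/2}$, and describe this order as the best known. Extrapolation in the step size was developed for SGD by \citet{dieuleveut}; see \citet{pages} and \citet{lilou} for versions with several step sizes. We use the same idea within a short initial part of one run.

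On the side of lower bounds, \citet{belomestny} show that nonlinear bias and covariance error limit the Gaussian approximation of the uniform average under polynomial step sizes. \citet{hagedorn} tune parametric weights for quadratics, and \citet{shen} characterize the minimax value of convex averaging for quadratics with additive noise and prescribed step sizes. \citet{suvorikova} study the gap between constant-step averages and the empirical risk minimizer. We are not aware of an earlier second-order lower bound that covers all step sizes and all weights.

Section~\ref{sec:main} states the minimax theorem and describes an optimal scheme. Section~\ref{sec:ex} works out two cases. Section~\ref{sec:lin} gives the exact constant for linear regression, and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the appendix.

\section{Minimax Excess MSE for Weighted SGD}\label{sec:main}

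\subsection{Overview}

Let $F(x)=\E f(x,\xi)$, $x\in\R^d$, have minimizer $x^*$. Given i.i.d.\ copies $\xi_1,\dots,\xi_n$ of $\xi$ and a fixed starting point $x_0$, consider
\begin{equation}\label{eq:sgd}
x_i=x_{i-1}-\eta_i\nabla f(x_{i-1},\xi_i),\qquad \tilde x_n=\sum_{i=0}^n w_ix_i .
\end{equation}
A \emph{scheme} is any deterministic choice of $\eta_1,\dots,\eta_n\ge0$ and $w_0,\dots,w_n\in\R$ with $\sum_iw_i=1$. Both sequences may depend on $n$. Put
\[
A=\nabla^2F(x^*),\quad Z_i=-\nabla f(x^*,\xi_i),\quad S=\E Z_1Z_1^T,\quad V=A^{-1}SA^{-1}.
\]
The efficient linear term $\ell_n=n^{-1}A^{-1}\sum_{i=1}^nZ_i$ has covariance matrix $V/n$. The excess MSE of a scheme on a problem is
\[
\cE_n=\E|\tilde x_n-x^*|^2-\frac{\tr V}{n}.
\]

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix or tensor. For a random vector $X$, let $\|X\|_p=(\E|X|^p)^{1/p}$ and $\Var X=\E|X-\E X|^2$. The symbols $c$, $C$, $\lesssim$, $\asymp$ and $O(\cdot)$ involve positive constants that depend neither on $n$ nor on the iteration index. Outside Section~\ref{sec:lin} and its proof, they depend only on the parameters of the class defined next.

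\subsection{Main Results}

Fix $d\ge1$, $\nu>0$, $\mu\in(0,1/2]$, $r>0$, and finite numbers $L_p\ge 2+\sqrt{dp}$ for $p\ge2$. The restrictions on $\mu$ and $L_p$ only ensure that the class contains our Gaussian test problems.

\begin{assumption}\label{as1}
$F$ is strongly convex with parameter $\mu$, and $|x_0-x^*|\le r$.
\end{assumption}

\begin{assumption}\label{as2}
Let $k=\lceil\nu\rceil-1$. The function $f(\cdot,\xi)$ is $k+2$ times continuously differentiable. There is a random variable $L(\xi)$ with $\|L(\xi)\|_p\le L_p$ for all $p\ge2$ such that $|\nabla f(x^*,\xi)|\le L(\xi)$ and, for all $x,y$,
\[
\max_{2\le j\le k+2}|\nabla^jf(x,\xi)|\le L(\xi),\qquad
|\nabla^{k+2}f(x,\xi)-\nabla^{k+2}f(y,\xi)|\le L(\xi)|x-y|^{\nu-k}.
\]
\end{assumption}

Let $\cP_\nu$ be the class of problems that satisfy both assumptions. The case $\nu=1$ is that of a Lipschitz Hessian. Ridge-penalized logistic regression with Gaussian or bounded covariates belongs to $\cP_\nu$ for every $\nu$, with suitable constants.

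\begin{theorem}\label{th:minimax}
For every $\nu>0$, with $\gamma(\nu)$ as in \eqref{eq:gamma}, we have for all large $n$
\[
\inf_{\text{\rm schemes}}\ \sup_{\cP_\nu}\ \cE_n\ \asymp\ n^{-1-\gamma(\nu)} .
\]
\end{theorem}

The exponent $\gamma(\nu)$ increases strictly from $0$ to $2/3$, and its formula changes at $\nu=3/2$. The lower bound follows from a trade-off between quadratic and non-quadratic problems. Consider the two problems
\begin{equation}\label{eq:quad}
f(x,\xi)=\frac\lambda2|x-x^*|^2-\xi^Tx,\qquad \xi\sim\mathcal N(0,\I_d),\quad |x_0-x^*|=r,\quad \lambda\in\{1,2\}.
\end{equation}
They belong to every $\cP_\nu$.

\begin{theorem}\label{th:trade}
Let $\varepsilon=\varepsilon_n$ satisfy $\varepsilon\to0$ and $n^{2/3}\varepsilon\to\infty$. For all large $n$, every scheme with $\cE_n\le\varepsilon/n$ on both problems \eqref{eq:quad} satisfies
\begin{equation}\label{eq:trade}
\max\Big\{\sup_{\cP_\nu}\cE_n,\ n^{-2}\Big\}\ \ge\ \frac cn\Big\{(n^2\varepsilon)^{-\nu/4}+n^{-\nu}\varepsilon^{-(3\nu-1)/2}\Big\}.
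\end{equation}
\end{theorem}

The first term in \eqref{eq:trade} is extra variance: at the distance where the iterates stay, the objective may be flatter than at $x^*$. The second is the part of the squared bias that no weights can cancel at an acceptable cost in variance. At the optimum, the first dominates for $\nu<3/2$ and the second for $\nu>3/2$.

\begin{corollary}\label{co:nec}
The following hold for all large $n$.
\begin{enumerate}
\item[(i)] Let $\nu<\nu'$. There is $\kappa>0$ such that any sequence of schemes with $\sup_{\cP_{\nu'}}\cE_n=O(n^{-1-\gamma(\nu')})$ eventually has $\sup_{\cP_\nu}\cE_n\ge n^{-1-\gamma(\nu)+\kappa}$.
\item[(ii)] If $\eta_1\ge\dots\ge\eta_n$, then $\sup_{\cP_\nu}\cE_n\gtrsim n^{-1-\nu/\max\{\nu+2,\,2\nu+1\}}$ for all weights.
\item[(iii)] If $w_i\ge0$ and $\eta_i\le1$ for all $i$, then $\sup_{\cP_\nu}\cE_n\gtrsim n^{-3/2}$.
\end{enumerate}
\end{corollary}

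Thus no scheme is optimal for all objectives. Nonincreasing step sizes are suboptimal for every $\nu$, and convex averages with steps at most one are suboptimal for every $\nu>4/3$.

\subsection{An Optimal Scheme}\label{sec:scheme}

Write $\gamma=\gamma(\nu)$ and set
\[
T=n^{\gamma/2},\quad h=T^3/n,\quad m=\lceil n/T^2\rceil,\quad K=\lceil(\nu-1)/2\rceil,\quad n_0=(K+1)m .
\]
Then $h\to0$ and $n_0=o(n)$, and $K=0$ when $\nu\le1$. The run consists of a burn-in, $K$ short blocks with constant steps, and a main phase with U-shaped steps. For $i>n_0$ let $d_i=\min\{i-n_0,n-i\}$. Set $w_0=0$ and
\begin{equation}\label{eq:scheme}
(\eta_i,\ Nw_i)=
\begin{cases}
(h,\ 0), & 1\le i\le m,\\[2pt]
\big(jh,\ \tau(-1)^j\binom Kj/j\big), & jm<i\le(j+1)m,\quad 1\le j\le K,\\[2pt]
\big(h(1+hd_i)^{-2/3},\ 1\big), & n_0<i\le n.
\end{cases}
\end{equation}
Here $\tau=(mh)^{-1}\sum_{i>n_0}\eta_i$, and $N$ is the constant that makes the weights sum to one. The large steps in the short blocks amplify the bias, so a small total weight on these blocks cancels the leading bias of the whole run. The average can be accumulated in one pass with $O(d)$ memory.

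\begin{theorem}\label{th:upper}
For the scheme \eqref{eq:scheme} and all large $n$, uniformly over $\cP_\nu$,
\[
\E|\tilde x_n-x^*-\ell_n|^2\lesssim n^{-1-\gamma(\nu)}\qquad\text{and}\qquad|\cE_n|\lesssim n^{-1-\gamma(\nu)} .
\]
In particular, $\sqrt n(\tilde x_n-x^*)$ converges in distribution to $\mathcal N(0,V)$.
\end{theorem}

\section{Examples}\label{sec:ex}

Table~\ref{tab} compares Theorem~\ref{th:minimax} with Corollary~\ref{co:nec}(ii).

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $\nu=1$ & $\nu=2$ & $\nu=3$ & $\nu\to\infty$\\
\midrule
All schemes (exact order) & $n^{-7/5}$ & $n^{-11/7}$ & $n^{-8/5}$ & $n^{-5/3}$\\
Nonincreasing steps (lower bound) & $n^{-4/3}$ & $n^{-7/5}$ & $n^{-10/7}$ & $n^{-3/2}$\\
\bottomrule
\end{tabular}
\caption{Minimax excess MSE over $\cP_\nu$. The last column gives the limiting exponent.}\label{tab}
\end{table}

\subsection{Lipschitz Hessian}
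For $\nu=1$ the optimal order is $n^{-7/5}$. Here $K=0$, so \eqref{eq:scheme} is a uniform average after a burn-in. Its steps fall from $n^{-2/5}$ to order $n^{-4/5}$ and then rise again. At this smoothness, no step sizes and weights give plain SGD the excess $n^{-3/2}$ uniformly over the class.

\subsection{Bounded Fourth Derivative}
For $\nu=2$ we have $h=n^{-1/7}$, $m=\lceil n^{3/7}\rceil$ and $K=1$. The scheme discards $m$ iterates. It gives each of the next $m$ the weight $-\tau/N$, where $\tau\to6\cdot2^{-1/3}\approx4.76$, and each remaining iterate the weight $1/N$. The remainder $\|\tilde x_n-x^*-\ell_n\|_2$ is $O(n^{-11/14})$, compared with $O(n^{-3/4})$ for the two coupled runs of \citet{sheshukova}. Their assumptions on the noise are weaker than ours: they need only finitely many moments, and higher derivatives only of $F$.

\section{The Exact Constant for Linear Regression}\label{sec:lin}

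\subsection{Linear model}
Let $\xi=(a,b)$ with $b=a^Tx^*+\epsilon$, and let $f(x,\xi)=(a^Tx-b)^2/2$. In this section we replace Assumptions~\ref{as1} and~\ref{as2} by the following.

\begin{assumption}\label{as3}
$\E(\epsilon\mid a)=0$, $\E|a|^4<\infty$ and $\E\{\epsilon^2(1+|a|^2)\}<\infty$. The matrices $A=\E aa^T$ and $S=\E\epsilon^2aa^T$ are positive definite, and $A$ is not a multiple of $\I_d$.
\end{assumption}

Let $V_0$ solve $AV_0+V_0A=S$. Define
\[
\Delta(\theta)=\tr\{(A^{-1}-\theta\I_d)^2V\},\qquad M=\E\{(aa^T-A)A^{-2}(aa^T-A)\},\qquad \beta=\tr(MV_0).
\]
The function $\Delta$ is minimized at $\theta_*=\tr(A^{-1}V)/\tr V$. Its minimum $\Delta_*$ measures the spread of the inverse curvatures, and $\beta$ measures the multiplicative noise. Both are positive: $\Delta_*>0$ because $A$ has two distinct eigenvalues, and $\beta>0$ because $aa^T$ has rank at most one and so differs from $A$.

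\subsection{Adaptive weights on a cycloid schedule}
Define the cycloid $\phi_*:[0,1]\to[0,2]$ by
\[
\phi_*\Big(\frac{\omega-\sin\omega}{2\pi}\Big)=1-\cos\omega,\qquad 0\le\omega\le2\pi .
\]
For $\kappa>0$ and $\theta\in\R$, with $k_n=\lceil\log n\rceil$, consider
\begin{equation}\label{eq:cyc}
\eta_i=\frac{\kappa\,n^{-2/3}}{\phi_*\big((i+k_n)/(n+2k_n)\big)},\qquad
\tilde x_n=\frac1n\sum_{i=1}^n\big\{x_{i-1}-\theta\,\nabla f(x_{i-1},\xi_i)\big\}.
\end{equation}
By \eqref{eq:sgd}, this is the weighted average with
\begin{equation}\label{eq:cycw}
w_0=\frac{1-\theta\eta_1^{-1}}n,\qquad w_i=\frac{1+\theta(\eta_i^{-1}-\eta_{i+1}^{-1})}n\quad(1\le i<n),\qquad w_n=\frac{\theta}{n\eta_n}.
\end{equation}
For $\theta=1$, the weights $w_1,\dots,w_n$ are the adaptive weights of \citet{wzw}.

\begin{theorem}\label{th:lin}
Let Assumption~\ref{as3} hold.
\begin{enumerate}
\item[(i)] For every $x_0$, $\kappa$ and $\theta$, the scheme \eqref{eq:cyc} satisfies
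$\limsup_n n^{5/3}\cE_n\le4\pi^2\Delta(\theta)/\kappa^2+\beta\kappa$.
\item[(ii)] If $x_0-x^*$ has a nonzero projection on each eigenspace of $A$, then
\[
\inf_{\text{\rm schemes}}\E|\tilde x_n-x^*|^2=\frac{\tr V}n+\frac{3(\pi^2\Delta_*\beta^2)^{1/3}+o(1)}{n^{5/3}} .
\]
This value is attained by \eqref{eq:cyc} with $\theta=\theta_*$ and $\kappa=\kappa_*:=2(\pi^2\Delta_*/\beta)^{1/3}$.
\item[(iii)] In the setting of (ii), every sequence of schemes that attains this value satisfies $n^{2/3}\eta_{\lceil nt\rceil}\to\kappa_*/\phi_*(t)$ in Lebesgue measure on $(0,1)$.
\end{enumerate}
\end{theorem}

The infimum in (ii) includes schemes chosen with full knowledge of the problem. The condition on $x_0$ excludes a null set. Some such condition is needed, since $w_0=1$ has no error when $x_0=x^*$. By (i), tuning affects only the constant. The proof reduces the problem to minimizing
\begin{equation}\label{eq:J}
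J(\phi)=\Delta_*\int_0^1\phi'(t)^2\,dt+\beta\int_0^1\frac{dt}{\phi(t)},\qquad \phi\ge0,\quad\phi(0)=\phi(1)=0,
\end{equation}
where $\phi$ is the rescaled reciprocal step size. This is the action of a radial Kepler orbit, whose minimizing property is classical \citep{gordon}.

\begin{remark}
Let $a\sim\mathcal N(0,A)$, and let $\epsilon$ be independent of $a$ with variance $\sigma^2$. Then
\[
\theta_*=\frac{\tr A^{-2}}{\tr A^{-1}},\qquad
\Delta_*=\sigma^2\Big\{\tr A^{-3}-\frac{(\tr A^{-2})^2}{\tr A^{-1}}\Big\},\qquad
\beta=\frac{\sigma^2}2\big(d+\tr A\,\tr A^{-1}\big).
\]
Ordinary least squares has MSE $\tr(V)/(n-d-1)$, an excess of order $n^{-2}$. Hence the $n^{-5/3}$ term in (ii) is the leading term of the gap between the best weighted SGD and least squares.
\end{remark}

\section{Discussion}\label{sec:disc}
We have found the best second-order accuracy that step sizes and averaging weights can give to SGD: its order on every H\"older class, and its constant in linear regression. The results concern deterministic scalar schemes. They do not restrict matrix weights, data-dependent weights or modified recursions. Our optimal schemes need the horizon in advance, and the statements are for large $n$ with the dimension and conditioning fixed. We have not studied the sample size at which the gains become visible in practice. The exact minimax constant on $\cP_\nu$ remains open.

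\newpage
\appendix
\section{Proof of Main Results}

Throughout, $n$ is large. Put $\delta_i=x_i-x^*$, $\tilde\delta_n=\tilde x_n-x^*$, and
\[
R(y)=\nabla F(x^*+y)-Ay,\qquad D_i=\nabla f(x_{i-1},\xi_i)-\nabla F(x_{i-1})+Z_i .
\]
The $D_i$ are martingale differences with $\E|D_i|^2\lesssim\E|\delta_{i-1}|^2$, and
\begin{equation}\label{eq:rec}
\delta_i=(\I_d-\eta_iA)\delta_{i-1}+\eta_i\{Z_i-D_i-R(\delta_{i-1})\}.
\end{equation}
For a scheme and $\lambda>0$, define $v_n(\lambda)=w_n$ and, for $1\le i\le n$,
\[
v_{i-1}(\lambda)=w_{i-1}+(1-\lambda\eta_i)v_i(\lambda),\qquad u_i(\lambda)=\lambda\eta_iv_i(\lambda),\qquad e_i(\lambda)=u_i(\lambda)-1/n .
\]
These are polynomials in $\lambda$. Unrolling \eqref{eq:rec}, as in \citet{wzw}, gives
\begin{equation}\label{eq:unroll}
\tilde\delta_n=v_0(A)\delta_0+\sum_{i=1}^nu_i(A)A^{-1}\{Z_i-D_i-R(\delta_{i-1})\}.
\end{equation}

\subsection{Technical Lemmas}
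The lemmas are proved in Section~\ref{sec:aux}. The first eliminates the weights by comparing curvatures.

\begin{lemma}\label{le:contrast}
(i) $\sum_{i=1}^nu_i(\lambda)^2=1/n-2v_0(\lambda)/n+\sum_{i=1}^ne_i(\lambda)^2$.

(ii) Let $\lambda_k>0$ and $c_k\in\R$ be finitely many numbers with $\sum_kc_k=0$ and $\sum_kc_k/\lambda_k=1$. Put $\psi_i=\sum_kc_kv_i(\lambda_k)$. Then $\psi_n=0$ and, for $1\le i\le n$,
\[
\psi_i-\psi_{i-1}=\sum_kc_ke_i(\lambda_k),\qquad n\eta_i\psi_i=1+n\sum_k\frac{c_k}{\lambda_k}e_i(\lambda_k).
\]
\end{lemma}

The second shows that a few small steps cannot remove the noise left by many larger ones.

\begin{lemma}\label{le:floor}
Let $A,S$ be positive definite and $AV_0+V_0A=S$. Let $\Sigma_j\succeq0$, $j\ge0$, satisfy $\Sigma_j\succeq\eta_j^2S$ for all $j\ge1$, and
\[
\Sigma_j\succeq(\I-\eta_jA)\Sigma_{j-1}(\I-\eta_jA)+\eta_j^2S\qquad\text{whenever }\eta_j\le1/|A|.
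\]
Let $\ue>0$ be so small that $\ue V_0\preceq S/|A|^2$. Suppose that $N_+$ of the indices $i_0<j\le i$ have $\eta_j\ge\ue$, and the other $N_-$ have $\eta_j<\ue$. Then
\[
\Sigma_i\succeq\ue\,\Big\{V_0-\big(|V_0|e^{-\lambda_{\min}(A)\ue N_+}+|S|\,\ue N_-\big)\I\Big\}.
\]
\end{lemma}

\begin{lemma}\label{le:kepler}
The function $\phi_*$ is concave and symmetric about $1/2$, with $\phi_*(t)\asymp t^{2/3}$ and $|\phi_*'(t)|\lesssim t^{-1/3}$ on $(0,1/2]$. Moreover $\int_0^11/\phi_*=1$ and $\int_0^1(\phi_*')^2=4\pi^2$. Every nonnegative $\phi\in H^1_0(0,1)$ with $\int_0^11/\phi<\infty$ satisfies
\[
\Big(\int_0^1(\phi')^2\Big)\Big(\int_0^1\frac1\phi\Big)^2\ge4\pi^2,
\]
with equality only for multiples of $\phi_*$. Consequently, the unique minimizer of \eqref{eq:J} is $\phi_*/\kappa_*$, and the minimum is $3(\pi^2\Delta_*\beta^2)^{1/3}$.
\end{lemma}

The remaining three lemmas concern the scheme \eqref{eq:scheme}. Put $t_i=\sum_{j\le i}\eta_j$ and $Y_{ij}=\eta_j\exp\{-\mu(t_i-t_j)/2\}$ for $1\le j\le i\le n$.

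\begin{lemma}\label{le:sched}
(i) We have $1/n\lesssim\eta_i\lesssim h$, $\eta_i\asymp\eta_{i-1}$, $\sum_i\eta_i\asymp T$, and
\[
\sum_{i\ge2}\frac{|\eta_i-\eta_{i-1}|}{\eta_i}\lesssim\log n,\qquad \sum_{n_0<i<n}(\eta_{i+1}^{-1}-\eta_i^{-1})^2\lesssim\frac n{T^2}.
\]
(ii) $|w_i|\lesssim1/n$, $\sum_{i\ge1}(w_i-1/n)^2\lesssim1/(nT^2)$, and $|\sum_{i\ge1}w_i\eta_i^l|\lesssim h/n$ for $1\le l\le K$.

\noindent(iii) For fixed $q\ge0$, $\sum_{j\le i}Y_{ij}\eta_j^q\lesssim\eta_i^q$. Also $\sum_{i\ge j}Y_{ij}\lesssim1$.
\end{lemma}

Say that a continuously differentiable tensor-valued function $\varphi$ has \emph{order} $q\ge0$ if $|\nabla\varphi(y)|\le C|y|^q(1+|y|)^C$. Let $U_i=\sum_{j\le i}Z_j$.

\begin{lemma}\label{le:dep}
Consider a problem in $\cP_\nu$. For each fixed $p$, $\|\delta_i\|_p\lesssim\eta_i^{1/2}$ for $m\le i\le n$. If $\varphi$ has order $q$ and the $B_i$ are deterministic linear maps, then
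\[
|\E\{\varphi(\delta_i)\otimes U_i\}|\lesssim\eta_i^{q/2}\quad(m\le i\le n),\qquad
\Var\Big\{\sum_{i=m}^nB_i\varphi(\delta_i)\Big\}\lesssim\sum_{i=m}^n|B_i|^2\eta_i^q .
\]
\end{lemma}

For a deterministic sequence, write $X_i=O_\Lambda(\eta_i^q)$ if $|X_i|\le C\eta_i^q+z_i$ for $m\le i\le n$, where $z_i\ge0$ and $\sum_iz_i\le C\Lambda$.

\begin{lemma}\label{le:track}
Let $\Lambda\ge\log n$ and $q\ge0$. Let $\cA$ be a symmetric operator on a Euclidean space with spectrum in $[\mu,C]$, and let $P$ be a vector-valued polynomial of bounded degree with bounded coefficients. Suppose that $|X_m|+|P(h)|\lesssim h\Lambda$ and
\[
X_i=(\I-\eta_i\cA)X_{i-1}+\eta_i\{P(\eta_i)+O_\Lambda(\eta_i^q)\},\qquad m<i\le n .
\]
Then $X_i=\cA^{-1}P(\eta_i)+O_\Lambda(\eta_i^q)$.
\end{lemma}

\subsection{Proof of Theorem \ref{th:trade}}\label{sec:pftrade}
\begin{proof}
Let $\bar\cE$ be the left side of \eqref{eq:trade}. Translate so that $x_0=0$, and put $r_0=r/\sqrt d$.

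\medskip\noindent\emph{Step 1: most steps are large.}
By \eqref{eq:unroll} and Lemma~\ref{le:contrast}(i), on the problems \eqref{eq:quad},
\[
\cE_n=r^2v_0(\lambda)^2+\frac d{\lambda^2}\Big\{\sum_ie_i(\lambda)^2-\frac{2v_0(\lambda)}n\Big\}\ge\frac d{\lambda^2}\sum_ie_i(\lambda)^2-\frac C{n^2}.
\]
Hence
\begin{equation}\label{eq:esmall}
\sum_i\{e_i(1)^2+e_i(2)^2\}\lesssim\varepsilon/n .
\end{equation}
Call $i$ \emph{good} if $n|e_i(\lambda)|\le1/6$ for $\lambda=1,2$. By \eqref{eq:esmall}, at most $Cn\varepsilon$ indices are not good. Apply Lemma~\ref{le:contrast}(ii) with $\psi_i=2v_i(1)-2v_i(2)$. Summing the increments back from $\psi_n=0$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:psi}
|\psi_i|\lesssim\sqrt{(n-i)\varepsilon/n}\quad\text{for all }i,\qquad n\eta_i\psi_i\ge1/2\quad\text{for good }i.
\end{equation}
Thus every good index has $\eta_i\ge\ue:=c/(n\sqrt\varepsilon)$.

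\medskip\noindent\emph{Step 2: the iterates do not concentrate.}
Our test problems consist of $d$ independent copies of a one-dimensional problem
\begin{equation}\label{eq:test}
\nabla f(x,\xi)=G(x)-\xi,\qquad\xi\sim\mathcal N(\vartheta,1),\qquad 1/2\le G'\le2,\qquad|G^{-1}(\vartheta)|\le r_0 .
\end{equation}
The excess MSE is $d$ times that of one coordinate, so we work in one dimension.

Fix $i$. Let $q_j=\eta_j\prod_{l=j+1}^i(1-2\eta_l)_+$ for $j\le i$, and let $\sigma_i$ be the norm of $q=(q_1,\dots,q_i)$. Then $\sigma_i^2=(1-2\eta_i)_+^2\sigma_{i-1}^2+\eta_i^2$, with $\sigma_0=0$. Apply Lemma~\ref{le:floor} with $A=2$, $S=1$, $V_0=1/4$ and $i_0=0$. For $i\ge n/2$ we have $\ue N_+\gtrsim\varepsilon^{-1/2}\to\infty$ and $\ue N_-\lesssim\varepsilon^{1/2}\to0$. So $\sigma_i^2\ge\ue/8$.

Whenever $q_j>0$,
\[
\partial x_i/\partial\xi_j=\eta_j\prod_{l=j+1}^i\{1-\eta_lG'(x_{l-1})\}\ge q_j .
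\]
The derivative of $x_i$ in the direction $q/\sigma_i$ is therefore at least $\sigma_i$. Condition on the component of $(\xi_1,\dots,\xi_i)$ orthogonal to $q$. For any $z$, the event $|x_i-z|\le\sigma_i/2$ confines a normal variable of unit variance to an interval of length at most one. Its probability is thus below $1/2$. With $\chi(y)=y^2/(1+y^2)$, it follows that
\begin{equation}\label{eq:anti}
\E\chi\Big(\frac{x_i-z}{\sqrt H}\Big)\ge\frac{\ue}{66H}\qquad\text{for all }z\in\R,\quad H\ge\ue,\quad \frac n2\le i\le\frac{3n}4 .
\end{equation}

Below, $G'$ has the form $1+c_0H^{\nu/2}g\{(x-z)/\sqrt H\}$, where $H\le1$ and $g$ is $-\chi$ or $\chi'$. All derivatives of $\chi$ are bounded. Hence, for a small $c_0=c_0(\nu)$, we have $1/2\le G'\le2$, and the higher derivatives and the H\"older constant in Assumption~\ref{as2} are at most one. These problems belong to $\cP_\nu$, with $L(\xi)=2+|\xi-\E\xi|$.

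\medskip\noindent\emph{Step 3: variance.}
Let $G_0(0)=0$ and $G_0'(y)=1-c_0\ue^{\nu/2}\chi(y/\sqrt{\ue})$. In \eqref{eq:test} take $\vartheta=0$ and $G(x)=G_0(x-z)$, where $|z|\le r_0$. Then $x^*=z$ and $V=1$. The iterates, and hence $\tilde x_n$, are functions of the observed gradients $g_i=G_0(x_{i-1}-z)-\xi_i$, and these functions do not involve $z$. Given the past, $g_i$ is $\mathcal N(G_0(x_{i-1}-z),1)$. By \eqref{eq:anti} with $H=\ue$, the Fisher information of $(g_1,\dots,g_n)$ about $z$ is
\[
I(z)=\sum_{i=1}^n\E\{G_0'(x_{i-1}-z)^2\}\le\sum_{i=1}^n\E\, G_0'(x_{i-1}-z)\le n(1-c\ue^{\nu/2}).
\]
The van Trees inequality \citep{gill}, with prior density $r_0^{-1}\cos^2\{\pi z/(2r_0)\}$, states that the maximal MSE of any estimator over $|z|\le r_0$ is at least $\{\sup_zI(z)+\pi^2/r_0^2\}^{-1}$. This is at least $n^{-1}(1+c\ue^{\nu/2}-C/n)$. Since $\bar\cE\ge n^{-2}$,
\begin{equation}\label{eq:lowvar}
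\bar\cE\gtrsim\ue^{\nu/2}/n .
\end{equation}

\medskip\noindent\emph{Step 4: bias.}
Let $\ue\le H\le1$. In \eqref{eq:test} take $G(x)=x+c_0H^{(\nu+1)/2}\chi(x/\sqrt H)$ and $|\vartheta|\le r_0/2$. Let $b(\vartheta)=\E_\vartheta\tilde x_n-G^{-1}(\vartheta)$. We first show that a bias cannot be offset by a lower variance:
\begin{equation}\label{eq:HL}
b(0)^2\lesssim\bar\cE .
\end{equation}
We use the argument of \citet{hodges}. The estimator is a Lipschitz function of $\xi_1,\dots,\xi_n$ that does not involve $\vartheta$. So $b$ is smooth, and the Cram\'er--Rao inequality gives $\Var_\vartheta\tilde x_n\ge(s+b')^2/n$, where $s=(G^{-1})'(\vartheta)=V^{1/2}\in[1/2,2]$. Therefore $b^2+2sb'/n\le\bar\cE$. Wherever $b^2\ge2\bar\cE$, this implies $b'\le-nb^2/8$.

Suppose that $b(0)^2>2\bar\cE$. Move $\vartheta$ from $0$ to the left if $b(0)>0$, and to the right otherwise. Then $|b|$ increases, and $1/|b|$ decreases at rate at least $n/8$ over an interval of length $r_0/2$. Hence $|b(0)|\le16/(nr_0)$. This proves \eqref{eq:HL}.

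At $\vartheta=0$ we have $x^*=x_0=0$, $A=1$ and $R(x)=G(x)-x$. Let $\bar R_i=\E R(x_{i-1})$ and $B=n^{-1}\sum_i\bar R_i$. Then $0\le\bar R_i\le c_0H^{(\nu+1)/2}$, and \eqref{eq:anti} gives $B\gtrsim H^{(\nu-1)/2}\ue$. By \eqref{eq:unroll},
\begin{equation}\label{eq:bias}
-b(0)=\sum_iu_i(1)\bar R_i=B+\sum_ie_i(1)\bar R_i .
\end{equation}
By \eqref{eq:esmall} and the Cauchy--Schwarz inequality,
\[
\Big|\sum_ie_i(1)\bar R_i\Big|^2\lesssim\frac\varepsilon n\cdot H^{(\nu+1)/2}\cdot nB\lesssim\frac{\varepsilon H}{\ue}B^2 .
\]
Choose $H=c\ue/\varepsilon$, with $c$ so small that the left side is at most $B^2/4$. This choice is admissible, because $\varepsilon\to0$ and $H\asymp1/(n\varepsilon^{3/2})\to0$. Then $|b(0)|\ge B/2$, and \eqref{eq:HL} gives
\begin{equation}\label{eq:lowbias}
\bar\cE\gtrsim H^{\nu-1}\ue^2\asymp\ue^{\nu+1}\varepsilon^{1-\nu}.
\end{equation}
Substituting $\ue\asymp1/(n\sqrt\varepsilon)$ in \eqref{eq:lowvar} and \eqref{eq:lowbias} proves \eqref{eq:trade}.
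\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}
\begin{proof}
The target order is $1/(nT^2)$. Put $q_*=\min\{\nu,2\}/2$. The definition of $T$ gives
\begin{equation}\label{eq:T}
T^{\nu+4}\le n^\nu,\qquad T^{3\nu+1}\le n^\nu,\qquad nh=T^3\le n .
\end{equation}
Use the first inequality if $\nu\le2$ and the last if $\nu>2$. With Jensen's inequality, this yields
\begin{equation}\label{eq:qstar}
\frac1n\sum_i\eta_i^{q_*}\lesssim(T/n)^{q_*}\le T^{-2}.
\end{equation}

\medskip\noindent\emph{Step 1: expansion of the moments.}
Let $\Lambda=h^{-1/2}$, which exceeds $\log n$ for large $n$, and let $M_{k,i}=\E\delta_i^{\otimes k}$. We claim that for every integer $k\ge0$ and every $s\in\{\nu-\lceil\nu\rceil,\dots,\nu-1,\nu\}$,
\begin{equation}\label{eq:claim}
M_{k,i}=P_{s,k}(\eta_i)+O_\Lambda\big(\eta_i^{(k+s)/2}\big).
\end{equation}
Here $P_{s,k}$ is a polynomial of bounded degree with bounded coefficients, and $P_{s,k}(0)=0$ for $k\ge1$. For $k=0$ take $P_{s,0}=1$. For $s\le0$ and $k\ge1$, the claim holds with $P_{s,k}=0$ by Lemma~\ref{le:dep}. We use induction on $s$ and, for fixed $s$, on $k$.

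Let $G_j(y)=\E\{\nabla f(x^*+y,\xi)^{\otimes j}\}$. By Taylor's formula and Assumption~\ref{as2}, $G_j$ is a polynomial of degree at most $\lceil\nu\rceil$ with bounded coefficients, plus $O\{|y|^{\nu+1}(1+|y|)^C\}$. The polynomial for $G_1$ has constant term $0$ and linear term $Ay$. With $\Sym$ denoting symmetrization,
\[
M_{k,i}=M_{k,i-1}+\sum_{j=1}^k\binom kj(-\eta_i)^j\Sym\E\big\{\delta_{i-1}^{\otimes(k-j)}\otimes G_j(\delta_{i-1})\big\}.
\]
Let $\cA_k$ be the sum of the $k$ operators that apply $A$ to one tensor factor. It is symmetric, with spectrum in $[k\mu,k|A|]$. Inserting the Taylor expansions and using Lemma~\ref{le:dep} for their remainders, we get
\[
M_{k,i}=(\I-\eta_i\cA_k)M_{k,i-1}+\eta_i\Big\{\sum_{(j,l)}\eta_i^{j-1}\mathcal L_{j,l}M_{k-j+l,\,i-1}+O\big(\eta_i^{(k+\nu)/2}\big)\Big\}.
\]
The $\mathcal L_{j,l}$ are bounded linear maps that do not depend on $i$. The sum runs over $1\le j\le k$ and $0\le l\le\lceil\nu\rceil$, omitting $(1,0)$ and $(1,1)$.

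For $(j,l)=(2,0)$, apply \eqref{eq:claim} with the pair $(s,k-2)$. The resulting error is $O_\Lambda(\eta_i^{(k+s)/2})$. Every other term has $j+l\ge3$, and we apply \eqref{eq:claim} with the pair $(s-1,k-j+l)$. Its error has exponent
\[
j-1+\frac{k-j+l+s-1}2\ge\frac{k+s}2 .
\]
By Lemma~\ref{le:sched}(i), replacing $\eta_{i-1}$ by $\eta_i$ in the polynomials adds errors with bounded sum. The polynomial obtained inside the braces vanishes at $0$, since each term has $j\ge2$ or $k-j+l\ge1$. Also $|M_{k,m}|\lesssim h^{1/2}=h\Lambda$. Lemma~\ref{le:track} now gives \eqref{eq:claim}.

Only finitely many pairs are needed to reach $(s,k)=(\nu,1)$. Since $K+1\ge(\nu+1)/2$, there are bounded vectors $b_1,\dots,b_K$ such that
\begin{equation}\label{eq:mean}
\E\delta_i=\sum_{l=1}^Kb_l\eta_i^l+O_\Lambda\big(\eta_i^{(\nu+1)/2}\big).
\end{equation}

\medskip\noindent\emph{Step 2: bias.}
By \eqref{eq:mean} and Lemma~\ref{le:sched}(ii),
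\[
|\E\tilde\delta_n|\lesssim\frac1n\sum_i\eta_i^{(\nu+1)/2}+\frac1{n\sqrt h}.
\]
The square of the last term is $1/(nT^3)$. If $\nu\le1$, the first term is $O\{(T/n)^{(\nu+1)/2}\}$, and its square is $O(n^{-1-\nu}T^{\nu+1})$. If $\nu>1$, it is $O(h^{(\nu-1)/2}T/n)$, and its square is $O(n^{-1-\nu}T^{3\nu-1})$. In both cases \eqref{eq:T} gives $|\E\tilde\delta_n|^2\lesssim1/(nT^2)$.

\medskip\noindent\emph{Step 3: variance of the remainder.}
Rewrite \eqref{eq:rec} as
\[
A\delta_i=Z_i-D_i-R(\delta_{i-1})+(\eta_i^{-1}\I_d-A)(\delta_{i-1}-\delta_i).
\]
Put $B_i=w_i(\eta_i^{-1}\I_d-A)$ and $B_{n+1}=0$. Summation by parts gives
\[
A(\tilde\delta_n-\ell_n)=\sum_{i=1}^n\Big(w_i-\frac1n\Big)Z_i-\sum_{i>m}w_iD_i-\sum_{i>m}w_iR(\delta_{i-1})+\sum_{i=m}^n(B_{i+1}-B_i)\delta_i .
\]
We bound the four variances by Lemmas~\ref{le:sched} and~\ref{le:dep}. The first is $O\{1/(nT^2)\}$. The second is $O(T/n^2)$. The function $R$ has order $\min\{\nu,1\}\ge q_*$, so the third is $O\{1/(nT^2)\}$ by \eqref{eq:qstar}.

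In the fourth sum, each of the $K+2$ terms with $i\in\{m,2m,\dots,n_0,n\}$ has second moment $O\{(nh)^{-2}h\}=O\{1/(nT^3)\}$. The other terms with $i<n_0$ vanish. The function $\varphi(y)=y$ has order $0$, so the sum over $n_0<i<n$ has variance at most
\[
\frac C{n^2}\sum_{n_0<i<n}(\eta_{i+1}^{-1}-\eta_i^{-1})^2\lesssim\frac1{nT^2}.
\]
Together with Step 2, this proves $\E|\tilde\delta_n-\ell_n|^2\lesssim1/(nT^2)$.

\medskip\noindent\emph{Step 4: the cross term.}
We have
\begin{equation}\label{eq:cross}
\cE_n=\E|\tilde\delta_n-\ell_n|^2+2\big\{\E(\tilde\delta_n^T\ell_n)-\tr(V)/n\big\}.
\end{equation}
From now on let $\Lambda=1/h$. Put $C_{k,i}=\E(\delta_i^{\otimes k}\otimes U_i)$ for $k=1,2$; these are bounded by Lemma~\ref{le:dep}. Let $\Gamma(y)=\E\{\nabla f(x^*+y,\xi)\otimes\nabla f(x^*,\xi)\}$. Writing $\delta=\delta_{i-1}$ and $U=U_{i-1}$, we obtain from \eqref{eq:sgd}
\begin{equation}\label{eq:C1}
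C_{1,i}=(\I-\eta_i\cA_1)C_{1,i-1}+\eta_i\big[\E\Gamma(\delta)-\E\{R(\delta)\otimes U\}\big].
\end{equation}
Here and below, $\cA_k$ acts on the first $k$ factors. By Taylor's formula, $\Gamma(y)$ equals $S$ plus a bounded linear function of $y$ plus $O(|y|^{1+\min\{\nu,1\}})$. Hence \eqref{eq:mean} gives $\E\Gamma(\delta)=S+O_\Lambda(\eta_i^{q_*})$. We claim that
\begin{equation}\label{eq:RU}
\E\{R(\delta)\otimes U\}=O_\Lambda(\eta_i^{q_*}).
\end{equation}

If $\nu\le1$, this follows from Lemma~\ref{le:dep}, since $R$ has order $\nu=2q_*$. If $\nu>1$, then $R(y)$ is $\frac12\nabla^3F(x^*)[y,y]$ plus a function of order $2q_*$. It then suffices to show that $C_{2,i}=O_\Lambda(\eta_i)$. With $\Sym$ acting on the first two factors,
\begin{align*}
C_{2,i}={}&(\I-\eta_i\cA_2)C_{2,i-1}+2\eta_i\Sym\E\{\delta\otimes\Gamma(\delta)-\delta\otimes R(\delta)\otimes U\}\\
&+\eta_i^2\,\E\{G_2(\delta)\otimes U\}+\eta_i^2\,\E\{\nabla f(x_{i-1},\xi_i)^{\otimes2}\otimes Z_i\}.
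\end{align*}
By \eqref{eq:mean}, $|\E\{\delta\otimes\Gamma(\delta)\}|\lesssim|\E\delta|+\E|\delta|^2=O_\Lambda(\eta_i)$. The function $y\otimes R(y)$ has order $2$, so $\E\{\delta\otimes R(\delta)\otimes U\}=O(\eta_i)$. The function $G_2$ has order $0$, so both terms on the second line are $O(\eta_i^2)$. Lemma~\ref{le:track} with $P=0$ gives $C_{2,i}=O_\Lambda(\eta_i)$, which proves \eqref{eq:RU}.

Lemma~\ref{le:track} applied to \eqref{eq:C1} now gives $C_{1,i}=A^{-1}S+O_\Lambda(\eta_i^{q_*})$. Since $\E(\delta_i\ell_n^T)=C_{1,i}A^{-1}/n$ and $\sum_iw_i=1$,
\[
\Big|\E(\tilde\delta_n^T\ell_n)-\frac{\tr V}n\Big|\lesssim\frac1{n^2}\Big(\sum_i\eta_i^{q_*}+\frac1h\Big)\lesssim\frac1{nT^2}.
\]
In view of \eqref{eq:cross}, this gives the bound on $|\cE_n|$. The limit law follows from the central limit theorem for $\ell_n$.
\end{proof}

\subsection{Proof of Theorem \ref{th:minimax} and Corollary \ref{co:nec}}
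\begin{proof}[Proof of Theorem \ref{th:minimax}]
The upper bound is Theorem~\ref{th:upper}. For the lower bound let $\varepsilon=n^{-\gamma(\nu)}$. If $\sup_{\cP_\nu}\cE_n>\varepsilon/n$, there is nothing to prove. Otherwise Theorem~\ref{th:trade} applies. On the right side of \eqref{eq:trade}, the first term in braces equals $n^{-\gamma(\nu)}$ when $\nu\le3/2$, and the second does when $\nu\ge3/2$. Since $n^{-2}=o(n^{-1-\gamma(\nu)})$, the bound follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:nec}]
(i) Apply Theorem~\ref{th:trade} with $\varepsilon$ a constant multiple of $n^{-\gamma(\nu')}$. The term used in the preceding proof contains a strictly negative power of $\varepsilon$, and $\gamma(\nu')>\gamma(\nu)$. So this term exceeds $n^{-\gamma(\nu)}$ by a power of $n$.

(ii) Let $\varepsilon=n^{-\nu/\max\{\nu+2,2\nu+1\}}$. As before, we may assume that $\sup_{\cP_\nu}\cE_n\le\varepsilon/n$, and we follow Section~\ref{sec:pftrade}. There is a good index $j$ with $n-j\le Cn\varepsilon$. By \eqref{eq:psi} and monotonicity, $\eta_i\ge\eta_j\ge c/(n\varepsilon)$ for all $i\le3n/4$. Redefine $\ue=c/(n\varepsilon)$. Step 2 holds for $n/2\le i\le3n/4$, now with $N_-=0$ and $\ue N_+\to\infty$. Steps 3 and 4 are unchanged, since $H\asymp1/(n\varepsilon^2)\to0$. The bound \eqref{eq:lowvar} is of order $\varepsilon/n$ for $\nu\le1$, and so is \eqref{eq:lowbias} for $\nu\ge1$.

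(iii) Let $\varepsilon=n^{-1/2}$, and again assume that $\sup_{\cP_\nu}\cE_n\le\varepsilon/n$. Take $H=1$ in Step 4. The hypotheses give $u_i(1)\ge0$ for all $i$, and $u_i(1)\ge5/(6n)$ for good $i$. By \eqref{eq:anti} and \eqref{eq:bias}, $|b(0)|\gtrsim\ue\asymp n^{-3/4}$. Now apply \eqref{eq:HL}.
\end{proof}

\subsection{Proof of Theorem \ref{th:lin}}
\begin{proof}
Here $R=0$, $Z_i=a_i\epsilon_i$ and $D_i=(a_ia_i^T-A)\delta_{i-1}$. Since $\E(\epsilon\mid a)=0$, the vectors $Z_i$ and $D_i$ are uncorrelated. With $\Sigma_i=\E\delta_i\delta_i^T$, we have $\E|A^{-1}D_i|^2=\tr(M\Sigma_{i-1})$ and
\begin{equation}\label{eq:Sigma}
\Sigma_i=(\I_d-\eta_iA)\Sigma_{i-1}(\I_d-\eta_iA)+\eta_i^2(S+\E D_iD_i^T).
\end{equation}
Let $\lambda_1<\lambda_2<\cdots$ be the distinct eigenvalues of $A$, let $\Pi_k$ be the spectral projections, and put $s_k=\tr(\Pi_kV)>0$. Then $\Delta(\theta)=\sum_ks_k(\lambda_k^{-1}-\theta)^2$. By \eqref{eq:unroll} and Lemma~\ref{le:contrast}(i), every scheme satisfies $\cE_n=I_0+I_1+I_2$, where
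\begin{gather*}
I_0=\sum_k\Big\{|\Pi_k\delta_0|^2v_0(\lambda_k)^2-\frac{2s_kv_0(\lambda_k)}n\Big\},\\
I_1=\sum_ks_k\sum_ie_i(\lambda_k)^2,\qquad I_2=\sum_i\E|u_i(A)A^{-1}D_i|^2 .
\end{gather*}

\medskip\noindent\emph{Step 1: the terms $I_0$ and $I_1$ in (i).}
By Lemma~\ref{le:kepler}, $\eta_i\asymp(\min\{i,n-i\}+k_n)^{-2/3}$ and $\max_i\eta_i=\eta_n\to0$. Moreover,
\[
\sum_i\eta_i=(\kappa+o(1))n^{1/3},\qquad \zeta_n:=\max_{i<n}|\eta_{i+1}^{-1}-\eta_i^{-1}|\lesssim k_n^{-1/3}\to0 .
\]
Put $\rho_i=1/(n\eta_i)$ for $1\le i\le n$, $\rho_0=\rho_{n+1}=0$, and $\alpha_i=\rho_i-\rho_{i+1}$. Then $\rho_1+\rho_n\lesssim k_n/n$. The Cauchy--Schwarz inequality and $\int(\phi_*')^2=4\pi^2$ give
\[
\sum_{i=1}^n\alpha_i^2\le(4\pi^2\kappa^{-2}+o(1))\,n^{-5/3}.
\]

Fix an eigenvalue $\lambda$, and let $p_{ij}=\prod_{l=i+1}^j(1-\lambda\eta_l)$. By \eqref{eq:cycw}, $w_i=\theta\alpha_i+1/n$ for $i<n$, and $w_n=\theta\alpha_n$. Backward induction shows that
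\[
v_i(\lambda)=\frac{\rho_i}\lambda+\Big(\theta-\frac1\lambda\Big)\sum_{j=i}^np_{ij}\alpha_j,\qquad\text{so}\qquad
e_i(\lambda)=\Big(\theta-\frac1\lambda\Big)\sum_{j=i}^n\lambda\eta_ip_{ij}\alpha_j .
\]
The nonnegative matrix $(\lambda\eta_ip_{ij})_{1\le i\le j\le n}$ has column sums at most one, by telescoping. For its row sums, note that $X_i=\sum_{j\ge i}p_{ij}$ satisfies $X_n=1$ and $X_i=1+(1-\lambda\eta_{i+1})X_{i+1}$. Backward induction gives $X_i\le\eta_i^{-1}/(\lambda-\zeta_n)$, so the row sums are at most $1+o(1)$. By the Cauchy--Schwarz inequality,
\[
I_1\le(1+o(1))\Delta(\theta)\sum_{i=1}^n\alpha_i^2\le\{4\pi^2\Delta(\theta)\kappa^{-2}+o(1)\}\,n^{-5/3}.
\]
We have $|\alpha_j|\le\zeta_n/n$ for $1\le j<n$, and $\eta_i\alpha_n\le1/n$. Therefore $|e_i(\lambda)|\lesssim1/n$. It follows that $|v_1(\lambda)|\lesssim\rho_1$ and $|v_0(\lambda)|\lesssim k_n/n$. Hence $I_0=o(n^{-5/3})$.

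\medskip\noindent\emph{Step 2: the term $I_2$ in (i).}
By \eqref{eq:Sigma}, $\tr\Sigma_i\le(1-\lambda_1\eta_i)\tr\Sigma_{i-1}+\eta_i^2\tr S$. Since $\eta_{i-1}\le\eta_i(1+2\zeta_n\eta_i)$, induction gives $\tr\Sigma_i\le|\delta_0|^2p_{0i}+C\eta_i$, where $p_{0i}$ is taken at $\lambda=\lambda_1$. Also $\sum_ip_{0i}\le1+X_1\lesssim k_n$.

Let $\bar\Sigma=\sum_{i=1}^n\Sigma_{i-1}$, so that $\tr\bar\Sigma\lesssim n^{1/3}$. Divide \eqref{eq:Sigma} by $\eta_i$, sum over $i$, and sum by parts. This gives
\[
A\bar\Sigma+\bar\Sigma A=S\sum_i\eta_i+O\big\{\eta_1^{-1}+\eta_n^{-1}+(\zeta_n+\eta_n)\tr\bar\Sigma\big\}=\kappa n^{1/3}S+o(n^{1/3}).
\]
Thus $\bar\Sigma=\kappa n^{1/3}V_0+o(n^{1/3})$, and $n^{-2}\sum_i\E|A^{-1}D_i|^2=(\beta\kappa+o(1))n^{-5/3}$. On the other hand,
\[
\sum_i\E|e_i(A)A^{-1}D_i|^2\lesssim\eta_n\sum_i|e_i(A)|^2+k_n\max_i|e_i(A)|^2=o(n^{-5/3}).
\]
Since $u_i=1/n+e_i$, the triangle inequality yields $I_2=(\beta\kappa+o(1))n^{-5/3}$. This proves (i). Taking $\theta=\theta_*$ and $\kappa=\kappa_*$ gives the upper bound in (ii).

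\medskip\noindent\emph{Step 3: a limit profile for arbitrary schemes.}
Assume the condition in (ii). Consider any schemes with $\cE_n\le Cn^{-5/3}$ along a sequence of values of $n$. Completing the square gives $I_0\ge c\sum_kv_0(\lambda_k)^2-Cn^{-2}$. Therefore
\begin{equation}\label{eq:apriori}
v_0(\lambda_k)^2+\sum_ie_i(\lambda_k)^2\lesssim n^{-5/3}\qquad\text{for every }k.
\end{equation}
Let $c_k=s_k(\lambda_k^{-1}-\theta_*)/\Delta_*$. Then $\sum_kc_k=0$, $\sum_kc_k/\lambda_k=1$ and $\sum_kc_k^2/s_k=1/\Delta_*$. Define $\psi_i$ as in Lemma~\ref{le:contrast}(ii). Let $\phi_n$ be the piecewise linear function with $\phi_n(i/n)=n^{1/3}\psi_i$. Then $\phi_n(1)=0$ and $\phi_n(0)=O(n^{-1/2})$. By the Cauchy--Schwarz inequality,
\[
\Delta_*\int_0^1(\phi_n')^2=\Delta_*n^{5/3}\sum_i(\psi_i-\psi_{i-1})^2\le n^{5/3}I_1\lesssim1 .
\]
Every subsequence thus has a further subsequence along which $\phi_n$ converges, uniformly and weakly in $H^1$, to some $\phi\in H_0^1(0,1)$. We work along such a subsequence. By lower semicontinuity,
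\begin{equation}\label{eq:I1low}
\liminf n^{5/3}I_1\ge\Delta_*\int_0^1(\phi')^2 .
\end{equation}

Now call $i$ \emph{good} if $n|e_i(\lambda_k)|\le n^{-1/12}$ for all $k$. By \eqref{eq:apriori}, all but $O(n^{1/2})$ indices are good. By Lemma~\ref{le:contrast}(ii), uniformly over good $i$,
\begin{equation}\label{eq:profile}
n^{2/3}\eta_i\,\phi_n(i/n)=1+o(1).
\end{equation}
In particular, $\phi\ge0$.

\medskip\noindent\emph{Step 4: the lower bound and uniqueness.}
Fix $z>0$. For $i>n^{3/4}+1$, let $\ue=n^{-2/3}/\{\phi(i/n)+z\}$, and consider the $\lfloor n^{3/4}\rfloor$ indices that precede $i$. By \eqref{eq:profile} and the uniform continuity of $\phi$, every good $j$ among them has $\eta_j\ge\ue$ when $n$ is large. Hence $\ue N_+\gtrsim n^{1/12}$ and $\ue N_-\lesssim n^{-1/6}$, with constants that may depend on $z$. Lemma~\ref{le:floor} and \eqref{eq:Sigma} give $\Sigma_{i-1}\succeq\ue\{V_0-o(1)\I_d\}$, uniformly in $i$. If $i$ is also good, then
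\[
\E|u_i(A)A^{-1}D_i|^2\ge\frac{1-o(1)}{n^2}\tr(M\Sigma_{i-1})\ge\frac{(\beta-o(1))\,n^{-8/3}}{\phi(i/n)+z}.
\]
Summing over these $i$ gives $\liminf n^{5/3}I_2\ge\beta\int_0^1(\phi+z)^{-1}$. Let $z\downarrow0$ and combine this with \eqref{eq:I1low} and $I_0\ge-Cn^{-2}$. We obtain
\[
\liminf n^{5/3}\cE_n\ge J(\phi).
\]
Lemma~\ref{le:kepler} completes the proof of (ii). If the schemes attain the optimal value, every subsequential limit $\phi$ minimizes $J$. Then $\phi_n\to\phi_*/\kappa_*$ uniformly, and (iii) follows from \eqref{eq:profile}.
\end{proof}

\section{Proof of Auxiliary Lemmas}\label{sec:aux}

\subsection{Proof of Lemma \ref{le:contrast}}
\begin{proof}
By definition, $v_i(\lambda)-v_{i-1}(\lambda)=u_i(\lambda)-w_{i-1}$. Summing over $i$ gives $\sum_iu_i(\lambda)=1-v_0(\lambda)$. Hence $\sum_ie_i(\lambda)=-v_0(\lambda)$, and (i) follows by expanding $(1/n+e_i)^2$. For (ii), multiply the same identity at $\lambda_k$ by $c_k$ and sum over $k$. The terms $w_{i-1}$ and $1/n$ cancel because $\sum_kc_k=0$. For the same reason $\psi_n=0$. Finally, $\eta_i\psi_i=\sum_kc_k\lambda_k^{-1}\{1/n+e_i(\lambda_k)\}$.
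\end{proof}

\subsection{Proof of Lemma \ref{le:floor}}
\begin{proof}
Let $z_j$ be the least nonnegative number with $\Sigma_j\succeq\ue V_0-z_j\I$. Then $z_{i_0}\le\ue|V_0|$. If $\eta_j>1/|A|$, then $\Sigma_j\succeq S/|A|^2$, so $z_j=0$. Otherwise, since $(\I-\eta_jA)V_0(\I-\eta_jA)\succeq V_0-\eta_jS$,
\[
\Sigma_j\succeq\ue V_0+\eta_j(\eta_j-\ue)S-z_{j-1}(\I-\eta_jA)^2 .
\]
In both cases $z_j\le e^{-\lambda_{\min}(A)\eta_j}z_{j-1}+\ue^2|S|\,\mathbf 1\{\eta_j<\ue\}$. Iterating this bound proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{le:kepler}}
\begin{proof}
With $t=(\omega-\sin\omega)/(2\pi)$, we have
\[
dt=\frac{\phi_*}{2\pi}\,d\omega,\qquad\phi_*'=2\pi\cot(\omega/2),\qquad\phi_*''=-\frac{4\pi^2}{\phi_*^2},
\]
and $t\asymp\omega^3$ for $\omega\le\pi$. These formulas give the stated properties of $\phi_*$.

A function $\phi\in H^1_0$ is $O(t^{1/2})$ near $0$, and similarly near $1$. Hence $\phi\phi_*'$ vanishes at both ends, and integration by parts gives $\int\phi'\phi_*'=4\pi^2\int\phi/\phi_*^2$. Two applications of the Cauchy--Schwarz inequality yield
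\[
1=\Big(\int\frac1{\phi_*}\Big)^2\le\int\frac\phi{\phi_*^2}\int\frac1\phi\le\frac1{2\pi}\Big(\int(\phi')^2\Big)^{1/2}\int\frac1\phi .
\]
Equality forces $\phi$ to be a multiple of $\phi_*$. With $\kappa=\int1/\phi$, we get $J(\phi)\ge4\pi^2\Delta_*/\kappa^2+\beta\kappa$. The right side is minimized only at $\kappa_*$, where it equals $3(\pi^2\Delta_*\beta^2)^{1/3}$.
\end{proof}

\subsection{Proof of Lemma \ref{le:sched}}
\begin{proof}
(i) In the main phase, $d_i$ takes each integer value in $[0,(n-n_0)/2]$ once or twice. Comparison with integrals gives
\[
\sum_{i>n_0}\eta_i\asymp(nh)^{1/3}=T,\qquad\sum_{i>n_0}\eta_i^2\lesssim h .
\]
Also $mh\asymp T$ and $\min_i\eta_i\gtrsim T/n$. For $n_0<i<n$, the mean value theorem gives
\[
\frac{|\eta_{i+1}-\eta_i|}{\eta_{i+1}}\lesssim\frac h{1+hd_i},\qquad(\eta_{i+1}^{-1}-\eta_i^{-1})^2\lesssim(1+hd_i)^{-2/3}=\frac{\eta_i}h .
\]
The sums of these bounds are $O(\log n)$ and $O(T/h)=O(n/T^2)$. Up to index $n_0+1$, the step size changes at most $K+1$ times, each time by a bounded factor.

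(ii) By (i), $\tau\asymp1$, and so $N=n+O(m)$. Thus $|w_i|\lesssim1/n$ for all $i$, and $|w_i-1/n|\lesssim m/n^2$ for $i>n_0$. The sum of squares is therefore $O(m/n^2)$. For $1\le l\le K$,
\[
N\sum_{i\ge1}w_i\eta_i^l=\tau mh^l\sum_{j=1}^K(-1)^j\binom Kjj^{l-1}+\sum_{i>n_0}\eta_i^l .
\]
The sum over $j$ is $-1$ for $l=1$ and $0$ for $2\le l\le K$. So the right side is $0$ for $l=1$ and $O(h)$ otherwise.

(iii) Let $y_i=(1+hd_i)^{1/3}$, with $d_i=0$ for $i\le n_0$. Then $y_i\ge1$, $\eta_i\asymp hy_i^{-2}$ and $|y_i-y_{i-1}|\lesssim\eta_i$. Hence $y_j\le y_i(1+C|t_i-t_j|)$, that is, $\eta_i/\eta_j\lesssim(1+|t_i-t_j|)^2$ for all $i,j$. Use this to replace $\eta_j^q$ by $\eta_i^q$ in the first sum, and $\eta_j$ by $\eta_i$ in the second. What remains in each case is a Riemann sum, with mesh $O(h)$, of an integrable function of the form $(1+t)^Ce^{-\mu t/2}$.
\end{proof}

\subsection{Proof of Lemma \ref{le:dep}}
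\begin{proof}
We use the inequality of \citet{rio}: if $p\ge2$ and $\E(W\mid X)=0$, then $\|X+W\|_p^2\le\|X\|_p^2+(p-1)\|W\|_p^2$. It extends from scalars to vectors by taking inner products with an independent standard Gaussian vector.

For large $n$, the map $x\mapsto x-\eta_i\nabla F(x)$ is $(1-\mu\eta_i)$-Lipschitz. Hence
\[
\|\delta_i\|_p^2\le(1-\mu\eta_i)^2\|\delta_{i-1}\|_p^2+C\eta_i^2(1+\|\delta_{i-1}\|_p^2)\le(1-\mu\eta_i)\|\delta_{i-1}\|_p^2+C\eta_i^2 .
\]
By Lemma~\ref{le:sched}(iii), $\|\delta_i\|_p^2\lesssim e^{-\mu t_i}+\eta_i$. For $i\ge m$ we have $t_i\ge T$, and $e^{-\mu T}\lesssim1/n\lesssim\eta_i$. This proves the moment bound.

Following \citet{wu}, let a superscript $(j)$ indicate that $\xi_j$ has been replaced by an independent copy. Then $\|\delta_j-\delta_j^{(j)}\|_4\lesssim\eta_j$. For $i>j$, the same argument as above gives
\[
\|\delta_i-\delta_i^{(j)}\|_4^2\le(1-\mu\eta_i)\|\delta_{i-1}-\delta_{i-1}^{(j)}\|_4^2 .
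\]
So $\|\delta_i-\delta_i^{(j)}\|_4\lesssim Y_{ij}$. By H\"older's inequality and the moment bound,
\[
\|\varphi(\delta_i)-\varphi(\delta_i^{(j)})\|_2\lesssim\eta_i^{q/2}Y_{ij}\qquad(i\ge m).
\]
Since $Z_j$ is centered and independent of $\delta_i^{(j)}$, we obtain $|\E\{\varphi(\delta_i)\otimes Z_j\}|\lesssim\eta_i^{q/2}Y_{ij}$. Summing over $j\le i$ gives the first displayed bound of the lemma.

For the second, use the Efron--Stein inequality $\Var W\le\frac12\sum_j\|W-W^{(j)}\|_2^2$. It bounds the variance by a constant times
\[
\sum_j\Big(\sum_{i\ge\max\{j,m\}}Y_{ij}|B_i|\eta_i^{q/2}\Big)^2\lesssim\sum_j\sum_{i\ge\max\{j,m\}}Y_{ij}|B_i|^2\eta_i^q\lesssim\sum_{i=m}^n|B_i|^2\eta_i^q .
\]
Here we used the Cauchy--Schwarz inequality and both parts of Lemma~\ref{le:sched}(iii).
\end{proof}

\subsection{Proof of Lemma \ref{le:track}}
\begin{proof}
Let $X_i'=X_i-\cA^{-1}P(\eta_i)$. Since $P$ is Lipschitz on $[0,1]$,
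\[
|X_i'|\le(1-\mu\eta_i)|X_{i-1}'|+\eta_i(C\eta_i^q+z_i),
\]
where $z_i$ includes a term $C|\eta_i-\eta_{i-1}|/\eta_i$. By Lemma~\ref{le:sched}(i) and $\Lambda\ge\log n$, we have $\sum_{i>m}z_i\lesssim\Lambda$. Set $z_m=|X_m'|/h\lesssim\Lambda$. Since $\eta_m=h$, iteration gives
\[
|X_i'|\le C\sum_{j=m}^iY_{ij}\eta_j^q+\sum_{j=m}^iY_{ij}z_j .
\]
By Lemma~\ref{le:sched}(iii), the first term is $O(\eta_i^q)$, and the sum of the second over $i$ is $O(\Lambda)$.
\end{proof}

\end{document}
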